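# What linear Rescorla-Wagner algorithms can learn with bounded fluctuations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines which quantities can be learnt by generalized linear Rescorla-Wagner (GLRW) algorithms with fixed coefficients and any finite number of weights. The trials are i.i.d. and of finitely many types, each with positive probability. Learning means that, at each distribution in a given model, the mean output converges to the target and its variance stays bounded. For an arbitrary model, we prove that a target can be learnt exactly when it is a ratio of polynomials whose denominator suffers only bounded cancellation on the model. Equivalently, its complex poles stay at a positive relative distance from the model. A single delta rule acting on a window of recent trials then suffices. The proof rests on a new inequality for products of random matrices. On open models, this inequality also bounds the sensitivity of the learnt value by a constant, depending only on the algorithm, times the variance. Finally, we show that the second moment is the exact threshold for the classification.

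## 1 Introduction

A central question in causal learning is how much statistical inference can be carried out by error-driven rules such as that of Rescorla and Wagner [3,4,5]. Yuille [1] introduced the GLRW algorithms, whose updates are linear in the weights and depend arbitrarily on the current trial. He stressed that their fluctuations must be controlled as well as their means, and ended with the question of which inference problems they solve. His sequel [2] added weights for conjunctions of causes and solved a large family of such problems. We answer the question for arbitrary models on finitely many trial types.

The difficulty is to rule out every algorithm, however many weights it has. Lakshminarayanan and Szepesvári [6] ask when one step size makes a *given* linear recursion stable on a class of distributions. Their negative examples leave open whether a different, larger recursion has the same equilibrium and is stable. The other close work concerns finite automata. Mossel and Peres [7] characterized the rational functions that they simulate from a coin, and Paes Leme and Schneider [8] showed that the extension to dice fails. Aaronson and Drucker [9] proved rationality for quantum automata reading a coin. All these machines have bounded states. The weights of a GLRW are signed, may grow exponentially along some trial sequences, and need only be stable on the model.

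Section (2) defines estimation problems and their poles. Section (3) gives the classification and applies it to causal parameters and to Maximum Likelihood (ML) estimation. Section (4) proves the inequality behind its hard direction and derives the sensitivity bound. Section (5) treats moments other than the second.

## 2 Estimation Problems and their Poles

Let $\mathcal X$ be the finite set of trial types that can occur. In causal learning, a type $x=(E,\vec C)$ records the effect and the causes. Let $\mathcal P$ be the set of distributions $p$ on $\mathcal X$ with all $p_x>0$. An *estimation problem* consists of a nonempty model $\Omega\subset\mathcal P$ and a target $\theta:\Omega\to\mathbb R$. We assume no regularity of either.

A homogeneous real polynomial $Q$ is a *denominator* of $\theta$ if $Q\theta=P$ on $\Omega$ for some homogeneous $P$ of the same degree. The denominators are the homogeneous elements of a homogeneous ideal $\mathcal I$. A *pole* of $\theta$ is a point $q\in\mathbb C^{\mathcal X}$ at which all denominators vanish.

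Suppose that $\Omega$ is open in $\mathcal P$ and that $\theta=P/Q$ in lowest terms, with $P,Q$ homogeneous of equal degree. Then the denominators are the homogeneous multiples of $Q$, so the poles are just the zeros of $Q$.

Write $Q^\sharp$ for the polynomial obtained from $Q$ by replacing each coefficient by its absolute value. The ratio $|Q(p)|/Q^\sharp(p)$ is small when the terms of $Q$ nearly cancel.

Two causal parameters will serve as examples. The first is Cheng's causal power [4] for a cause $C_2$, when a background cause is always present. With $p_{ce}=P(C_2=c,E=e)$, it is

$$\theta_{PC}=\frac{p_{11}p_{00}-p_{10}p_{01}}{p_{00}(p_{10}+p_{11})}.\tag{1}$$

The second arises in a $\Delta P$ model with a hidden confounder $H$. Suppose that $P(E=1|C_1,C_2,H)=\omega C_2+\omega'H$, where $C_1$ is independent of $H$ and correlated with $C_2$. Then $\omega$ equals the instrumental variable ratio

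$$\theta_{IV}=\frac{\mathrm{Cov}(C_1,E)}{m_{11}m_{00}-m_{10}m_{01}},\qquad m_{ab}=P(C_1=a,C_2=b).\tag{2}$$

## 3 Linear Rescorla-Wagner with Hidden Weights

### 3.1 GLRW and window rules

A GLRW [1] has finitely many weights, a fixed initial state $\vec V^0$, and the update

$$\vec V^{t+1}=\vec V^t+f(x_{t+1})\vec V^t+\vec g(x_{t+1}).\tag{3}$$

Here $f(x)$ is a real matrix and $\vec g(x)$ a real vector. The trials $x_1,x_2,\dots$ are i.i.d. with law $p$, and $\langle\cdot\rangle$ denotes expectation. The weight $V_1$ is the output and the others are hidden. This loses nothing, since any affine function of the weights can be stored as one more weight.

The algorithm *learns $\theta$ on $\Omega$* if, for every $p\in\Omega$,

$$\lim_{t\to\infty}\langle V_1^t\rangle=\theta(p)\quad\text{and}\quad\sup_t\mathrm{Var}(V_1^t)<\infty.\tag{4}$$

Neither condition is required to be uniform in $p$, and nothing is required of the hidden weights.

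Let $u_t$ be the word formed by the last $k$ trials. A *window rule* is a delta rule

$$V^t=V^{t-k}+\alpha\{a(u_t)-b(u_t)V^{t-k}\},\qquad V^t=0\ \text{ for }t<k,\tag{5}$$

where $a,b$ are real functions on words of length $k$. It is an analogue of the block simulations of [7].

Every window rule is a GLRW. For each word $u$ with $0<|u|<k$, let $S_u^t$ indicate that the latest trials spell $u$, and let $W_u^t=S_u^tV^{t-|u|}$. These weights start at zero. With $S_\emptyset=1$ and $W_\emptyset=V$, a trial $x$ makes the simultaneous updates

$$S_{uy}\leftarrow\delta_{xy}S_u,\qquad W_{uy}\leftarrow\delta_{xy}W_u,\qquad V\leftarrow\sum_{|u|=k-1}\{(1-\alpha b(ux))W_u+\alpha a(ux)S_u\},$$

and these have the form (3).

### 3.2 What Can GLRW Learn?

**Theorem 1.** *For any nonempty $\Omega\subset\mathcal P$ and any $\theta:\Omega\to\mathbb R$, the following are equivalent.*

*(a) Some GLRW learns $\theta$ on $\Omega$.*

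*(b) There are a denominator $Q\neq0$ of $\theta$ and a constant $c>0$ with $Q(p)\ge c\,Q^\sharp(p)$ for all $p\in\Omega$.*

*(c) There is $\delta>0$ such that $\max_x|q_x/p_x-1|\ge\delta$ for every $p\in\Omega$ and every pole $q$.*

*(d) Some window rule learns $\theta$ on $\Omega$.*

Proof. The main implication, (a)⇒(b), is proved in Section (4). We have just shown (d)⇒(a).

*(b)⇒(d).* Write $\theta=P/Q$ with $P,Q$ of degree $k$. Multiplying both by $\sum_xp_x$ if necessary, assume $k\ge1$. For each monomial of degree $k$, choose one word whose probability is that monomial. On this word let $a$ and $b$ equal the coefficients of the monomial in $P$ and $Q$. Set them to zero on all other words. Then $\langle a\rangle=P$, $\langle b\rangle=Q$ and $\langle|b|\rangle=Q^\sharp$. With $\beta=\max|b|$ and $\alpha=c/\beta$,

$$\langle(1-\alpha b)^2\rangle\le1-2\alpha Q+\alpha^2\beta Q^\sharp\le1-\alpha Q<1.\tag{6}$$

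The word $u_t$ is independent of $V^{t-k}$. Hence

$$\|V^t\|_2\le\sqrt{1-\alpha Q}\,\|V^{t-k}\|_2+\alpha\max|a|,\qquad\langle V^t\rangle=(1-\alpha Q)\langle V^{t-k}\rangle+\alpha P,$$

which gives (4).

*(b)⇒(c).* If $\max_x|q_x/p_x-1|<\delta$, then $|Q(q)-Q(p)|\le\{(1+\delta)^k-1\}Q^\sharp(p)$. So $Q(q)\ne0$ once $(1+\delta)^k-1<c$.

*(c)⇒(b).* We use initial ideals, as Einsiedler and Tuncel [10] did to find positive polynomials in an ideal. By (c), $\mathcal I\ne0$. For $w\in\mathbb N^{\mathcal X}$, let $\mathrm{in}_wQ$ be the sum of the terms of $Q$ of lowest $w$-weight. Let $\mathrm{in}_w\mathcal I$ be the ideal generated by these polynomials for $Q\in\mathcal I$. We need two standard facts.

- There are finitely many nonzero homogeneous $Q_1,\dots,Q_m\in\mathcal I$ such that, for every $w$, the $\mathrm{in}_wQ_i$ generate $\mathrm{in}_w\mathcal I$. They form a universal Gröbner basis [11, Chapter 1].
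- Let $\mathcal Y_w$ be the Zariski closure of the set of complex $(y,t)$ such that $t\ne0$ and $(t^{w_x}y_x)_x$ is a zero of $\mathcal I$. Its fibre at $t=0$ is the zero set of $\mathrm{in}_w\mathcal I$ [12, Theorem 15.17].

Let $\Omega_\delta\supset\Omega$ be the set of all $p\in\mathcal P$ that satisfy the inequality in (c) for every pole. It is semialgebraic. We claim that $\max_i|Q_i|/Q_i^\sharp$ is bounded away from zero on $\Omega_\delta$.

Suppose not. The curve selection lemma [13, Proposition 8.1.13] gives an analytic arc $p(t)$, lying in $\Omega_\delta$ for small $t>0$, along which this maximum tends to zero. Write $p_x(t)=\lambda_xt^{w_x}(1+o(1))$ with $\lambda_x>0$. Then $\mathrm{in}_wQ_i(\lambda)=0$ for every $i$, so $(\lambda,0)\in\mathcal Y_w$.

No component of $\mathcal Y_w$ lies in $\{t=0\}$. Hence $\mathcal Y_w$ contains a holomorphic arc through $(\lambda,0)$ on which $t$ is not constant. By the open mapping theorem, this arc contains points $(y,t)\to(\lambda,0)$ with $t$ real and positive. The poles $q_x=t^{w_x}y_x$ then satisfy $q_x/p_x(t)\to1$ for all $x$. This contradicts $p(t)\in\Omega_\delta$ and proves the claim.

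Let $c_0>0$ be the lower bound, and set $Q=\sum_iQ_i^2\prod_{l\ne i}(Q_l^\sharp)^2$. This is a denominator, and on $\Omega$ it satisfies $Q\ge c_0^2\prod_l(Q_l^\sharp)^2\ge(c_0^2/m)Q^\sharp$. ∎

### 3.3 Causal parameters and ML estimation

The denominator of (1) has positive coefficients. So one GLRW learns $\theta_{PC}$ on all of $\mathcal P$, however close the background cause is to ceiling. The impossibility remark in [1, Section 3.3] therefore does not extend to algorithms with hidden weights.

The ratio (2) is in lowest terms. Let $\Omega$ be open, and suppose that the odds ratio $\varrho=m_{11}m_{00}/(m_{10}m_{01})$ exceeds 1 on $\Omega$. Then *$\theta_{IV}$ can be learnt on $\Omega$ if and only if $\inf_\Omega\varrho>1$.* Sufficiency follows from $Q/Q^\sharp=(\varrho-1)/(\varrho+1)$. For necessity, dividing the two cells that make up $m_{11}$ by $\varrho$ produces a pole at relative distance $1-1/\varrho$. Thus arbitrarily rare cues do no harm, but odds ratios approaching 1 defeat every GLRW, even if $\theta_{IV}$ stays between 0 and 1.

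The poles that obstruct learning need not be real. The target $p_3^2/\{(p_1-p_2)^2+p_3^2\}$ is bounded and analytic on $\mathcal P$. It cannot be learnt there, because the pole $(p_1+ip_3,p_1,p_3)$ is at relative distance $p_3/p_1$ from $(p_1,p_1,p_3)$.

**Corollary.** *Suppose that a model $\mathcal M\subset\mathcal P$ has a unique ML estimate $\Phi(p)\in\mathcal M$ for every $p\in\mathcal P$. Then GLRW algorithms learn all coordinates of $\Phi$ on $\mathcal P$ if and only if $\Phi$ is rational.*

Proof. Necessity follows from (b). If $\Phi$ is rational, then each coordinate is a constant times a product of integer powers of real linear forms, of total degree zero ([15, Theorem 1], building on [14]). Merge proportional forms. Since the coordinate is bounded, no form with a negative exponent vanishes on the positive orthant. So the coefficients of each such form have one sign, and (b) holds with $c=1$. ∎

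## 4 Fluctuations of Rescorla-Wagner

Let $A_x$, $x\in\mathcal X$, be real $n\times n$ matrices, and put $M(p)=\sum_xp_x(I-A_x)$. Let $\mathcal S$ be the set of $p\in\mathcal P$ for which $\sup_t\langle\|A_{x_t}\cdots A_{x_1}\|^2\rangle<\infty$.

Let trials arrive as a Poisson process of rate one, and let $X(t)$ be the product of their matrices up to time $t$. Write $M=M(p)$ and $M_2=I-\sum_xp_xA_x\otimes A_x$. Then

$$\langle X(t)\rangle=e^{-tM},\qquad\langle X(t)\otimes X(t)\rangle=e^{-tM_2}.$$

For $p\in\mathcal S$, the eigenvalues of $M$ and $M_2$ therefore have nonnegative real parts.

Let $X_s=X(\tau_s)$, where $\tau_s$ is an independent exponential time of rate $s$. For a vector of variables $z=(z_x)$, let $M_z=\sum_xp_x(1+z_x)(I-A_x)$, and define

$$R_s(z)=s(s+M_z)^{-1},\qquad d_s(z)=\frac{\det(s+M_z)}{\det(s+M)}.$$

Thus $R_s:=R_s(0)=\langle X_s\rangle$. We write $[z^\gamma]$ for a Taylor coefficient at $z=0$.

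**Theorem 2.** *Fix the matrices $A_x$, a linear functional $\phi$ on matrices, and a multi-index $\gamma\ne0$. There is a constant $\kappa$ such that, for all $p\in\mathcal S$ and $0<s\le1$,*

$$\big|[z^\gamma]\,d_s(z)\big|\le\kappa,\qquad\big|[z^\gamma]\,\phi(R_s(z))\big|\le\kappa\,\mathrm{Var}\,\phi(X_s).\tag{7}$$

The constant does not depend on how slowly the system relaxes or how near it is to instability. The proof passes from fast time scales to slow ones, as in hierarchical aggregation [16]. The new ingredient is a class of matrices $\mathcal N_s$ that survives each change of scale. It records that a small expected update comes from a rare step of fixed size.

### 4.1 A norm for each time scale

Append to every $A_x$ a $1\times1$ diagonal block equal to 1. This changes neither $\mathcal S$ nor the quantities in (7). We keep the letter $n$ for the new size. Let $\mathfrak A$ be the complex algebra spanned by $I$ and all products of the $A_x$. Let $\chi(Z)$ be the appended entry of $Z\in\mathfrak A$. Then $\chi$ is multiplicative, $\chi(X_s)=1$, and $\chi(R_s(z))=1$.

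For $p\in\mathcal S$, a functional $\phi$, and $Z\in\mathfrak A$, define

$$\|\phi\|_s=\langle|\phi(X_s)|^2\rangle^{1/2},\qquad|Z|_s=\min\{\langle|\xi|^2\rangle^{1/2}:\langle\xi X_s\rangle=Z\},$$

where $\xi$ ranges over complex random variables. This is finite because every word has positive probability. By Hilbert space duality, $|Z|_s$ is the least constant such that $|\phi(Z)|\le|Z|_s\|\phi\|_s$ for all $\phi$.

For $s\le r$, put $\eta=s/r$ and

$$F=\eta\{I-(1-\eta)R_r\}^{-1}=\eta(r+M)(s+M)^{-1}=\eta I+(1-\eta)R_s.\tag{8}$$

**Lemma 1.** *For $p\in\mathcal S$, $0<s\le r\le1$ and $Y,Z\in\mathfrak A$:*

*(i) $|R_s|_s\le1$, $\|\chi\|_s=1$ and $\|\mathrm{tr}\|_s\le n$.*

*(ii) $|Z|_s\le\eta^{-1/2}|Z|_r$.*

*(iii) $|YZ|_s$ and $|ZY|_s$ are at most $\kappa_n|Y|_r|Z|_s$, where $\kappa_n$ depends only on $n$.*

*(iv) If $\chi(Z)=0$, then $|FZF|_s\le\eta^{1/2}|Z|_r$.*

Proof. (i) For the first bound take $\xi=1$. The second is clear. For the third, $\|\mathrm{tr}\|_s^2=\mathrm{tr}\{s(s+M_2)^{-1}\}$ is a sum of $n^2$ numbers of modulus at most 1.

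(ii) The density of $\tau_r$ is at most $1/\eta$ times that of $\tau_s$. Hence $\|\phi\|_r\le\eta^{-1/2}\|\phi\|_s$, and duality applies.

(iii) We first compare the rates $s$ and $s/2$. The function

$$S(u)=\|\phi\|_u^2/u=\int_0^\infty e^{-ut}\langle|\phi(X(t))|^2\rangle\,dt$$

is nonincreasing. It equals $a(u)/b(u)$, where $b(u)=\det(u+M_2)$ and $\deg a<n^2$. The roots of $b$ have nonpositive real parts, so $|b|$ varies by a factor of at most $4^{n^2}$ on $[s/2,2s]$. Hence $|a|\le4^{n^2}|b(s)|S(s)$ on $[s,2s]$. Lagrange interpolation gives the same bound for $|a(s/2)|$, up to a factor depending only on $n$. Therefore $\|\phi\|_{s/2}\le\kappa_n'\|\phi\|_s$.

Now represent $Y$ and $Z$ using independent copies of $X_r$ and $X_s$. Their product, in either order, has the law of $X(\tau_r+\tau_s)$. The density of $\tau_r+\tau_s$ at $t$ is at most $se^{-st/2}\langle e^{s\tau_r/2}\rangle\le2se^{-st/2}$, which is four times the density of $\tau_{s/2}$. By Cauchy-Schwarz, $|\phi(YZ)|$ and $|\phi(ZY)|$ are at most $2|Y|_r|Z|_s\|\phi\|_{s/2}$. This gives (iii).

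(iv) Write $Z=\langle\xi X_r\rangle$ with $\langle|\xi|^2\rangle=|Z|_r^2$. Then $\langle\xi\rangle=\chi(Z)=0$. Take independent copies $(\xi_i,X^{(i)})$ of $(\xi,X_r)$, and an independent $K$ with $P(K=k)=\eta(1-\eta)^{k-1}$ for $k\ge1$. The product $X^{(1)}\cdots X^{(K)}$ has the law of $X_s$. The variable $\zeta=\xi_1+\dots+\xi_K$ has $\langle|\zeta|^2\rangle=|Z|_r^2/\eta$, and

$$\langle\zeta X^{(1)}\cdots X^{(K)}\rangle=\eta\sum_{i,l\ge0}(1-\eta)^{i+l}R_r^iZR_r^l=FZF/\eta.\qquad∎$$

### 4.2 Sequences of distributions

If Theorem 2 were false, there would be a sequence $(p^{(j)},s^{(j)})$ violating one of the bounds (7) with $\kappa=j$. So it is enough to prove (7) along an arbitrary sequence, with a constant that may depend on the sequence.

Until the end of Section (4.3), all quantities depend on $j$ unless they are called *fixed*. Limits and $O(\cdot)$ are taken along a free ultrafilter, and statements need only hold on a set of indices in that ultrafilter. Thus every bounded sequence converges, and every nonnegative sequence either is $O(1)$ or tends to infinity. A *rate* is a sequence in $(0,1]$.

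For a rate $s$, we define three classes of sequences in $\mathfrak A$.

- $\mathcal L_s$ consists of those $Z$ with $|Z|_s=O(1)$.
- $\mathcal N_s$ consists of the sums $Z=\sum_iZ_i$ with $Z_i\in U_i$, where the $U_i$ are finitely many fixed subspaces of $\mathfrak A$ and
$$|Z_i|_s\,|u|_s=O(1)\quad\text{for every fixed }u\in U_i.\tag{9}$$
- $\mathcal B_s=\mathcal L_s\cap\mathcal N_s$.

Each class is closed under sums and under multiplication by bounded scalars. A fixed element of $\mathcal L_s$ lies in $\mathcal B_s$. For $s\le r$, Lemma 1(ii,iii) gives

$$\mathcal L_r\mathcal L_s,\ \mathcal L_s\mathcal L_r\subset\mathcal L_s,\qquad\mathcal N_r\mathcal N_s,\ \mathcal N_s\mathcal N_r\subset\mathcal N_s,\qquad\eta\,\mathcal N_r\subset\mathcal N_s.\tag{10}$$

For the middle inclusions, use the fixed subspaces spanned by the products $U_iU_l'$. Taking $r=s$ shows that each class is closed under products.

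For a fixed functional $\phi$,

$$Z\in\mathcal N_s\quad\Longrightarrow\quad\phi(Z)=O(\|\phi\|_s^2).\tag{11}$$

Indeed, either $\phi$ vanishes on $U_i$, or some fixed $u\in U_i$ has $\phi(u)=1$. In the second case $|\phi(Z_i)|=|\phi(Z_i)\phi(u)|\le\|\phi\|_s^2|Z_i|_s|u|_s$.

We will use two further facts repeatedly.

**(D)** Let $W(z)$ be a power series with coefficients in $\mathcal N_s$ and no constant term. Then every coefficient of $\det(I-W)=\exp(-\sum_k\mathrm{tr}\,W^k/k)$ is $O(1)$. This follows from (11) and $\|\mathrm{tr}\|_s\le n$.

**(F)** Let $T$ have bounded eigenvalues. Let $h$ be holomorphic and uniformly bounded on a fixed neighbourhood of $0$ and of the limits of these eigenvalues, with $h(0)=0$. Then $h(T)$ lies in each of the three classes that contains $T$. To see this, apply Cauchy's formula to $h(\zeta)/\zeta$, and use Cayley-Hamilton to write $(\zeta-T)^{-1}$ as a polynomial in $T$. This expresses $h(T)$ as a combination of $T,\dots,T^n$ with bounded coefficients.

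The next lemma replaces a varying projection by a fixed one. Its last part is the usual lifting of idempotents.

**Lemma 2.** *Let $U$ be the algebra of fixed elements of $\mathcal L_r$.*

*(i) Every $Z\in\mathcal B_r$ satisfies $|Z-Z_0|_r\to0$ for some sequence $Z_0$ in $U$.*

*(ii) If $\Pi\in\mathcal B_r$ and $\Pi^2=\Pi$, then $\Pi=JeJ^{-1}$, where $e\in U$ is a fixed idempotent and $J,J^{-1}\in I+\mathcal B_r$.*

Proof. (i) If $U_i\not\subset U$, then some fixed $u\in U_i$ has $|u|_r\to\infty$, and (9) gives $|Z_i|_r\to0$. Let $Z_0$ be the sum of the remaining terms.

(ii) Split $U=U'\oplus U''$, where $U''$ is the null space of the bilinear form $\mathrm{tr}(uv)$ on $U$. The form is nondegenerate on $U'$. For $Z\in\mathcal B_r$, let $Z'$ be the $U'$-component of $Z_0$. For fixed $u\in U'$ we have $\mathrm{tr}(Z'u)=\mathrm{tr}(Z_0u)=O(1)$ by Lemma 1. So $Z'$ has bounded entries. In particular $v=\lim\Pi'$ exists in $U'$. For every $Z\in\mathcal B_r$,

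$$\mathrm{tr}\{(\Pi-v)Z\}=\mathrm{tr}\{(\Pi_0-v)Z_0\}+o(1)=\mathrm{tr}\{(\Pi'-v)Z'\}+o(1)\to0.$$

Call $Y\in\mathcal B_r$ *negligible* if $\mathrm{tr}(YZ)\to0$ for all $Z\in\mathcal B_r$. The negligible elements form a two-sided ideal of $\mathcal B_r$. Their eigenvalues tend to zero, because $\mathrm{tr}\,Y^{2k}\to0$ for $k=1,\dots,n$.

We have shown that $\Pi-v$ is negligible. Since $\Pi^2=\Pi$, so is $v^2-v$. This matrix is fixed, so it is nilpotent, and $v$ has no eigenvalues other than 0 and 1. Let $e=h(v)\in U$, where $h$ is a polynomial congruent to $0$ modulo $\zeta^n$ and to $1$ modulo $(\zeta-1)^n$. Then $e^2=e$. Since $\zeta^2-\zeta$ divides $h(\zeta)-\zeta$, the difference $e-v$ is negligible, and hence so is $e-\Pi$. Put

$$J=\Pi e+(I-\Pi)(I-e)=I+(2\Pi-I)(e-\Pi).$$

Then $\Pi J=Je$, and $J-I$ is negligible. So $J$ is invertible, and (F) gives $J^{-1}-I\in\mathcal B_r$. ∎

### 4.3 Passing to a slower time scale

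Call a rate $s$ *good* if every Taylor coefficient of $R_s(z)$ lies in $\mathcal N_s$ and every coefficient of $d_s(z)$ is $O(1)$. Label the eigenvalues of $M$ so that they form $n$ sequences. An eigenvalue $\mu$ is *slow at rate $r$* if $\mu/r\to0$.

**Lemma 3.** *Suppose that $r$ is good, that $\eta=s/r\to0$, and that every eigenvalue which is slow at rate $r$ is $O(s)$. Then $s$ is good.*

Proof. *Step 1: the slow modes.* Let $\Pi$ be the spectral projection of $M$ for the slow eigenvalues. We have $\chi(\Pi)=1$, since $\chi(M)=0$.

The matrix $R_r\in\mathcal B_r$ has eigenvalues $\rho=r/(r+\mu)$. These are bounded, and they tend to 1 exactly when $\mu$ is slow. Since $\mu/r=1/\rho-1$, applying (F) to $R_r$ and using the first expression in (8) gives

$$\Pi\in\mathcal B_r,\qquad M\Pi/r\in\mathcal B_r,\qquad Y:=(I-\Pi)F/\eta\in I+\mathcal B_r.$$

The matrix $R_s\in\mathcal L_s$ has eigenvalues $s/(s+\mu)$. These have nonzero limits for slow $\mu$, and tend to zero otherwise. Apply (F) to $R_s$, with functions that vanish near zero and equal $1$ or $1/\{\eta+(1-\eta)\zeta\}$ near the other limits. This gives $\Pi\in\mathcal L_s$, and a matrix $H\in\mathcal L_s$ with $HF=FH=\Pi$.

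*Step 2: a gain of one factor $\eta$.* Write $\Pi=JeJ^{-1}$ by Lemma 2. By (10), the fixed matrix $e=J^{-1}\Pi J$ lies in $\mathcal L_s$, and hence in $\mathcal N_s$. Therefore $\Pi\in\mathcal N_s$.

For any sequence $Z$ in $\mathfrak A$ with $\chi(Z)=0$, we have

$$eZe=J^{-1}H\cdot F(JZJ^{-1})F\cdot HJ.$$

So Lemma 1(iii,iv) gives $|eZe|_s=O(\eta^{1/2}|Z|_r)$. Since $\chi(e)=1$, $|e|_r=O(1)$ and $|\chi(Z)|\le|Z|_r$, the fixed linear map $\Theta(Z)=e\{Z-\chi(Z)e\}e$ satisfies

$$|\Theta(Z)|_s=O(\eta^{1/2}|Z|_r)$$

for every sequence $Z$ in $\mathfrak A$. Because $\Theta$ sends fixed subspaces to fixed subspaces, this bound applies to *both* factors in (9). Thus $\Theta(\mathcal N_r)\subset\eta\,\mathcal N_s$. When $\chi(Z)=0$ we have $\Pi Z\Pi=J\,\Theta(J^{-1}ZJ)\,J^{-1}$, and so

$$Z\in\mathcal N_r,\ \chi(Z)=0\quad\Longrightarrow\quad\Pi Z\Pi/\eta\in\mathcal N_s.\tag{12}$$

Taking $Z=M\Pi/r$ shows that $T=M\Pi/s$ lies in $\mathcal N_s$. Its eigenvalues are bounded and have nonnegative real parts. By (8) and (F),

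$$G:=F\Pi=(I+\eta T)(I+T)^{-1}\Pi\in\mathcal N_s.$$

Note that $F=G+\eta Y$ and $G=\Pi G\Pi$.

*Step 3: the perturbation.* Define the power series

$$Z=(1-\eta)\{R_r(z)-R_r\},\qquad\tilde Z=Z(I-YZ)^{-1},\qquad W=G\tilde Z\Pi/\eta.$$

None has a constant term. The coefficients of $Z$ and $\tilde Z$ lie in $\mathcal N_r$ and are annihilated by $\chi$. By (12), those of $W$ lie in $\mathcal N_s$.

We have $(s+M_z)(r+M_z)^{-1}=I-(1-\eta)R_r(z)=\eta F^{-1}(I-FZ/\eta)$. Consequently

$$d_s(z)=d_r(z)\det(I-FZ/\eta),\qquad R_s(z)=R_r(z)(I-FZ/\eta)^{-1}F.$$

Now use the factorization $I-FZ/\eta=(I-G\tilde Z/\eta)(I-YZ)$. Since $G=\Pi G$, we have $(G\tilde Z/\eta)^kG=W^kG$ and $\mathrm{tr}\,(G\tilde Z/\eta)^k=\mathrm{tr}\,W^k$. Hence

$$d_s(z)=d_r(z)\det(I-YZ)\det(I-W),$$

$$R_s(z)=R_r(z)(I-YZ)^{-1}\big\{\eta Y+(I-W)^{-1}G(I+\tilde ZY)\big\}.$$

The first series has bounded coefficients, by (D) at the rates $r$ and $s$. In the second, the term $\eta Y$ contributes coefficients in $\eta\,\mathcal N_r\subset\mathcal N_s$. The other term contains the factor $G$, so it contributes coefficients in $\mathcal N_s$ by (10). ∎

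Proof of Theorem 2. First let $r$ be a rate with $\lim r>0$. Take $\xi$ proportional to the indicator that no trial occurs before $\tau_r$, or that exactly one occurs and has type $x$. This gives $|I|_r=O(1)$ and $|A_x|_r=O(p_x^{-1/2})$. So $I$ and $p_xA_x$ lie in $\mathcal N_r$. Hence $M\in\mathcal N_r$, and $R_r\in\mathcal N_r$ by (F). The series $W=-R_r(M_z-M)/r$ has coefficients in $\mathcal N_r$, and

$$R_r(z)=(I-W)^{-1}R_r,\qquad d_r(z)=\det(I-W).$$

So $r$ is good.

Now let $s\to0$, and start from the good rate $r=1$. If all eigenvalues that are slow at rate $r$ are $O(s)$, then $s$ is good by Lemma 3. Otherwise let $r'$ be the largest modulus of these eigenvalues. Then $r'/r\to0$ and $s/r'\to0$. Lemma 3 shows that $r'$ is good, and fewer eigenvalues are slow at $r'$ than at $r$. Replace $r$ by $r'$ and repeat. After at most $n$ repetitions we find that $s$ is good. Thus every rate is good, which proves the first bound in (7).

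For the second bound, $Z=[z^\gamma]R_s(z)$ lies in $\mathcal N_s$ and has $\chi(Z)=0$. Since $R_s\in\mathcal B_s$ and $\chi(R_s)=1$, Lemma 2(i) shows that some fixed $u_0\in\mathcal L_s$ has $\chi(u_0)=1$. The fixed map $Y\mapsto Y-\chi(Y)u_0$ preserves $Z$ and increases norms by at most a bounded factor. Applying it to a decomposition of $Z$, we may assume that $\chi$ vanishes on every $U_i$ in (9).

If $\chi(Y)=0$, then subtracting $\langle\phi(X_s)\rangle\chi$ from $\phi$ shows that $|\phi(Y)|\le|Y|_s\{\mathrm{Var}\,\phi(X_s)\}^{1/2}$. The proof of (11) now gives $\phi(Z)=O(\mathrm{Var}\,\phi(X_s))$. ∎

### 4.4 Application to GLRW

Proof of (a)⇒(b) in Theorem 1. Adjoin a constant weight to (3). The output becomes $V_1^t=\ell A_{x_t}\cdots A_{x_1}v$, for a fixed row vector $\ell$ and column vector $v$.

We pass to a minimal representation [17]. Write $A_u$ for the product along a word $u$. Restrict to the span of the vectors $A_uv$, and divide out the common kernel of the functionals $\ell A_u$. The output is unchanged. If the resulting dimension $n$ is zero, then $\theta=0$ and (b) is trivial.

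Now the $A_uv$ span the space and the $\ell A_u$ span its dual. So each entry of $A_u$ is a fixed linear combination of the outputs on words $u'uu''$, for finitely many fixed $u',u''$. These fixed words have positive probability. Hence (4) implies $\Omega\subset\mathcal S$.

As in [9], we compute the limit by Abel summation and Cramer's rule. Write

$$\det(s+M(p))=\sum_is^iD_i(p),\qquad\ell R_sv=\frac{\sum_is^iP_i(p)}{\sum_is^iD_i(p)},\tag{13}$$

where $D_i$ and $P_i$ are homogeneous of degree $n-i$. Let $k$ be the least index for which $D_k$ is not the zero polynomial.

By Theorem 2, the polynomial $d_s(z)$ has coefficients bounded uniformly over $p\in\Omega$ and $0<s\le1$. The same is then true in the variables $y_x=1+z_x$. In these variables, the coefficients of degree $n-k$ are the terms of $D_k(p)$ multiplied by $s^k/\det(s+M(p))$. The determinant is positive, so

$$s^kD_k^\sharp(p)\le\kappa\det(s+M(p)).$$

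Divide by $s^k$ and let $s\to0$. This gives $0<D_k^\sharp(p)\le\kappa D_k(p)$ on $\Omega$.

Finally, $\ell R_sv$ is the mean output after a geometric number of trials with mean $1/s$. It therefore tends to $\theta(p)$ as $s\to0$. By (13), $P_i(p)=0$ for $i<k$, and $\theta(p)=P_k(p)/D_k(p)$. So (b) holds with $Q=D_k$. ∎

The second bound in (7) relates the equilibrium to the fluctuations around it. We extend $\theta$ to unnormalized $p$ as a homogeneous function of degree zero.

**Theorem 3.** *Suppose that a GLRW learns $\theta$ on an open set $\Omega\subset\mathcal P$. For each multi-index $\gamma\ne0$ there is a constant $\kappa$, depending only on $\gamma$ and the algorithm, such that*

$$|p^\gamma\,\partial^\gamma\theta(p)|\le\kappa\,\limsup_{t\to\infty}\mathrm{Var}(V_1^t)\qquad\text{for all }p\in\Omega.\tag{14}$$

Proof. For $i<k$, the homogeneous polynomial $P_i$ vanishes on $\Omega$, so it vanishes identically. Cancel $s^k$ in (13). As $s\to0$, the coefficient $[z^\gamma]\,\ell R_s(z)v$ then tends to $p^\gamma\partial^\gamma\theta(p)/\gamma!$. Since the means converge, conditioning on the number of trials gives $\limsup_{s\to0}\mathrm{Var}(\ell X_sv)\le\limsup_t\mathrm{Var}(V_1^t)$. Apply (7). ∎

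For the variant rule of [1, Theorem 2], the equilibrium is $\theta=p_x/(p_x+p_y)$ for two trial types $x,y$, and the limiting variance is $\theta(1-\theta)\alpha/(2-\alpha)$. Since $p_x\,\partial\theta/\partial p_x=\theta(1-\theta)$, the two sides of (14) are exactly proportional. Theorem 3 shows that one half of this relation holds for every GLRW.

## 5 Generalization to Other Moments

If only the mean is required to converge, then every ratio $P/Q$ of homogeneous polynomials of equal degree, with $Q\ne0$ on $\Omega$, can be learnt. It is enough to use the window rule for $PQ/Q^2$ with small $\alpha$. So the restriction on cancellation comes entirely from the fluctuations. We now find the moment at which it takes its full form.

Say that a GLRW *$\nu$-learns* $\theta$ on $\Omega$ if (4) holds with the variance replaced by $\langle|V_1^t|^\nu\rangle$.

**Theorem 4.** *For $2\le\nu<\infty$, a target can be $\nu$-learnt on $\Omega$ if and only if it satisfies the conditions of Theorem 1. For each $1\le\nu<2$, there is a target on an open model that is $\nu$-learnt by a GLRW with two weights, but is not learnt with bounded variance by any GLRW.*

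Proof. Let $\nu\ge2$. Necessity is immediate. For sufficiency, use $|1-y|^\nu\le1-\nu y+\kappa_\nu y^2$ for $|y|\le1$. As in (6), a small enough $\alpha$, independent of $p$, gives $\langle|1-\alpha b|^\nu\rangle<1$ on $\Omega$. Minkowski's inequality then bounds the $\nu$-th moment of the window rule.

Now let $1\le\nu<2$. Take four trial types and weights $(V,S)$ starting at $(1,0)$, with output $V$. The four types send $(V,S)$ respectively to

$$(V,S+V),\qquad(V,S-V),\qquad(1,0),\qquad(1+S,0).$$

Put $\epsilon=p_3+p_4$ and $d=p_1-p_2$, and let

$$\Omega=\{p\in\mathcal P:\ d^2<\epsilon,\ \ p_4<\epsilon^{1+\nu/2}/4\}.$$

Divide the trials into epochs, each ending with a trial of type 3 or 4. Let $N$ be the number of trials of type 1 in an epoch minus the number of type 2. The epoch sends $V$ to $1+YV$, where $Y=N$ if it ends with type 4 and $Y=0$ otherwise. The final type is independent of $N$, and

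$$\langle N\rangle=d/\epsilon,\qquad\langle N^2\rangle\le1/\epsilon+2d^2/\epsilon^2<3/\epsilon.$$

Hence $\langle Y\rangle=dp_4/\epsilon^2$ and $\langle|Y|^\nu\rangle\le(p_4/\epsilon)(3/\epsilon)^{\nu/2}<3/4$.

Extend the trials to negative times, and read them backwards from time $t$. The completed epochs give i.i.d. pairs $(Y_i,L_i)$ of multipliers and lengths, whose law does not depend on $t$. The output $V^t$ is a partial sum of $1+Y_1+Y_1Y_2+\cdots$, except that the multiplier of the earliest epoch counts only trials at positive times. All these sums are dominated by $1+\sum_{i\ge1}|Y_1\cdots Y_{i-1}|L_i$, which has a finite $\nu$-th moment. By dominated convergence, the algorithm $\nu$-learns

$$\theta=\frac1{1-\langle Y\rangle}=\frac{\epsilon^2}{\epsilon^2-dp_4}.$$

This ratio is in lowest terms. Take $p\in\Omega$ with $d=0$ and $p_4=\epsilon^{1+\nu/2}/8$. Increasing $p_1=(1-\epsilon)/2$ by $8\epsilon^{1-\nu/2}$ produces a pole. Its relative distance from $p$ tends to zero with $\epsilon$, so condition (c) fails. ∎

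## 6 Conclusion

We classified the estimation problems that GLRW algorithms with fixed coefficients solve with bounded variance, for i.i.d. trials of finitely many types with positive probabilities. The answer depends only on the position of the target's complex poles relative to the model. Arbitrary feedback among hidden weights yields no equilibria beyond those of one delta rule on a window of trials. The second moment condition of [1] turns out to be the exact threshold for this classification.

The proof of Theorem 2 gives no explicit constants, and the window rules may need many weights. Effective bounds, and a classification for $1\le\nu<2$, remain open.
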